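# Annealed Iterative Learning Economic Model Predictive Control: Optimal Average Performance of Controllable Systems with a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning economic model predictive control (ILEMPC) ends each prediction on the trajectory of the previous iteration. Its average cost never increases, but it need not approach the optimum. We show that a randomized ILEMPC learns the globally optimal average cost with a fixed horizon and one stored trajectory. The task may be nonlinear, nonconvex and time-varying, and no dissipativity is needed. We assume compact constraints, continuous dynamics and bounded continuous costs, and that any two admissible states can be joined in $M$ steps at an optimal cost that is Lipschitz in both. For every even horizon $N\ge 2M$ the constraints always hold, and the average loss of iteration $j$ is almost surely $O(\ln\ln j/(N\ln j))$. No cooling schedule improves this worst-case rate. An iteration can be worse than an earlier one only by a margin that can be made arbitrarily small. On time-varying tasks, no controller with the same memory and preview is always optimal with a zero margin. For controllable linear systems with convex constraints, a strictly feasible trajectory and Lipschitz nonconvex costs, a horizon of the controllability index plus one makes the expected loss, averaged over the iterations, tend to zero.

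## I. Introduction

Model predictive control (MPC) is widely used for constrained systems because it replaces one long optimal control problem by a sequence of short ones [1]. Economic MPC applies this idea to an arbitrary operating cost [2]. When the optimal regime is not known in advance, the usual guarantees assume dissipativity and leave a loss that vanishes only as the horizon grows [3], [4].

If the task is repeated, one may hope that repetition can replace a long horizon. In [5], the authors build a terminal set and a terminal cost from all earlier iterations. In [6], this controller is shown to converge to the optimum of a constrained linear quadratic problem under a constraint qualification. In [7], a related iteration on overlapping time windows is shown to converge locally for nonlinear problems. In [8], Long, Xie and Liu propose ILEMPC, which accepts any continuous cost, stores only the last trajectory, and uses it as a terminal equality constraint. They prove that the average cost does not increase. Under dissipativity and uniqueness assumptions, they also prove that a limit of the iterations is optimal on every window of length $N$. Whether the optimal average cost can be learned in this way is left open.

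Randomization is a natural tool for this question. In [9], sampling is combined with learning MPC, and in [10] a sampling iteration is shown to converge semi-globally on a fixed finite-dimensional problem. The classical theorems on simulated annealing [11]–[13] also concern a fixed finite problem, whereas an iteration of ILEMPC has infinite length. Convergence that is uniform in the length is known for one-dimensional spin systems at a fixed temperature [14]. Logarithmically small residual energies after slow cooling were predicted in [15].

Our objective is to obtain global optimality while keeping the fixed horizon, the terminal constraint and the storage of [8]. The contributions are the following.

1) We add one random waypoint to the problem solved in [8]. Suppose that any two admissible states can be joined in $N/2$ steps, with a Lipschitz optimal cost. Then the average loss of iteration $j$ is almost surely $O(\ln\ln j/(N\ln j))$. Nothing is assumed about the optimal regime, which may be aperiodic or have a period far beyond $N$. The monotonicity of [8] is retained up to an arbitrarily small margin.

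2) For controllable linear systems with convex constraints, a strictly feasible trajectory and Lipschitz costs, the horizon can be reduced to the controllability index plus one. The costs may still be nonconvex. Here the bound holds in expectation and on average over the iterations.

3) We prove two converse results on time-varying tasks. A controller that stores only the last trajectory, has a fixed preview and is exactly monotone learns nothing on some task. Also, no cooling schedule improves the worst-case rate in 1).

To our knowledge, no earlier learning MPC with a fixed horizon has such a global guarantee for nonconvex, non-dissipative tasks. The rate is slow, so the result is mainly a statement about what can be learned.

Several ideas are borrowed. The controller is an annealed Gibbs sampler in the sense of [11]. Free energy is used as a Lyapunov function in [16], and conclusions are drawn from its slow decrease, before mixing, in [17]. Paths with a low energy barrier come from [12], [13].

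Section II describes the controller and Section III analyzes it. Section IV treats the shortest horizon for linear systems. Section V gives the two converse examples, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|\mu-\mu'\|_1$ for the $L^1$ distance between the densities of two probability measures, and $\mathrm{KL}(\mu\|\mu')$ for their relative entropy. We use the chain rule for relative entropy and the inequalities of Pinsker and of Donsker and Varadhan [18]:
$$
\mathrm{KL}(\mu\|\mu')\ge\tfrac12\|\mu-\mu'\|_1^2,\qquad \mathbb E_\mu\varphi\le \mathrm{KL}(\mu\|\mu')+\ln \mathbb E_{\mu'}e^{\varphi}.
$$

## II. Problem Formulation and Annealed ILEMPC Design

Consider the system
$$
x(k+1)=f_k(x(k),u(k)),\qquad x(0)=x^0,
$$
with constraints $x(k)\in\mathbb X\subset\mathbb R^n$, $u(k)\in\mathbb U\subset\mathbb R^m$ and stage costs $l_k(x,u)$. The setting of [8] is the time-invariant case.

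**Assumption 2.1.** $\mathbb X$ and $\mathbb U$ are compact, $f_k$ and $l_k$ are continuous, and $0\le l_k\le1$.

A feasible trajectory $z_0=(x_0(k),u_0(k))_{k\ge0}$ is given, and $z_j$ denotes the trajectory of iteration $j$. Let $J_T(z)=\sum_{k<T}l_k(z(k))$, and let $J_T^*$ be the infimum of $J_T$ over all feasible trajectories. The performance index is the average loss
$$
G_j=\limsup_{T\to\infty}\frac{J_T(z_j)-J_T^*}{T}.
$$
Let $h_{s,t}(x,y)$ be the least cost of a feasible transfer from $x$ at time $s$ to $y$ at time $t$, and $\infty$ if there is none.

**Assumption 2.2.** There are an integer $M\ge1$ and $K>0$ such that every $h_{k,k+M}$ is finite on $\mathbb X\times\mathbb X$ and $K$-Lipschitz in each argument.

For $t-s\ge M$ the function $h_{s,t}$ is then finite. Splitting off the first or the last $M$ steps and using $0\le h_{k,k+M}\le M$ gives
$$
|h_{s,t}(x,y)-h_{s,t}(x',y)|,\quad |h_{s,t}(y,x)-h_{s,t}(y,x')|\ \le\ \min\{M,K\|x-x'\|\}. \tag{1}
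$$

At time $k$ of iteration $j$, the controller of [8] applies the first input of a solution of the following problem.

**Problem 1.** Minimize $\sum_{t=k}^{k+N-1}l_t(x(t|k),u(t|k))$ subject to the dynamics, the constraints, and
$$
x(k|k)=x_j(k),\qquad x(k+N|k)=x_{j-1}(k+N).
$$

The argument of [8] shows that this controller is monotone:
$$
\limsup_{T\to\infty}\frac{J_T(z_j)-J_T(z_{j-1})}{T}\le0\qquad\text{for all }j\ge1. \tag{2}
$$

We fix $N=2H$ with $H\ge M$. At the times $(i-1)H\le k<iH$, our controller applies the first input of a global solution of the following problem.

**Problem 2.** Solve Problem 1 with the additional constraint $x(iH|k)=y_j(i)$.

The waypoint $y_j(i)$ is drawn at time $(i-1)H$. Write $h_i=h_{(i-1)H,iH}$. The optimal value of Problem 2 at that time, as a function of the waypoint, is
$$
V(y)=h_i\big(x_j((i-1)H),y\big)+h_{i+1}\big(y,x_{j-1}((i+1)H)\big).
$$
Its minimum $V^*$ is the optimal value of Problem 1. We fix a probability measure $\lambda$ on $\mathbb X$ and a number $d\ge1$ with
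$$
\lambda\{y: K\|y-x\|\le r\}\ge r^d\qquad\text{for all }x\in\mathbb X,\ 0<r\le\tfrac12. \tag{3}
$$
Using fresh randomness, $y_j(i)$ is drawn from
$$
q(y)\lambda(dy),\qquad q(y)=\frac{e^{-V(y)/\theta_j}}{\int e^{-V/\theta_j}d\lambda}. \tag{4}
$$
The temperatures are
$$
\theta_0=\bar\theta,\qquad \theta_j=\min\Big\{\bar\theta,\frac{16M}{\ln(j+1)}\Big\}, \tag{5}
$$
where $\bar\theta\in(0,1/e]$ is arbitrary.

**Theorem 2.1.** Under Assumptions 2.1 and 2.2, Problem 2 is feasible at every time of every iteration, for all values of the waypoints. Moreover, $x_j(iH)=y_j(i)$, and the closed-loop cost on $[(i-1)H,iH)$ is $h_i(y_j(i-1),y_j(i))$, where $y_j(0)=x^0$.

*Proof.* Let $z_{j-1}$ be feasible. Problem 2 splits at time $iH$, and its value is
$$
h_{k,iH}(x_j(k),y_j(i))+h_{iH,k+N}(y_j(i),x_{j-1}(k+N)).
$$
The second term is finite because $k+N-iH\ge M$. The first is finite at $k=(i-1)H$. By the principle of optimality it then decreases by exactly $l_k(z_j(k))$ at each step. The claims follow by induction on $k$ and $j$. ∎

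**Remark 2.1.** Assumption 2.2 holds for finite-state systems with a fixed primitive transition graph. By Hoffman's error bound [19], it also holds for time-invariant linear systems with polyhedral constraints and uniformly Lipschitz costs, provided any two states of $\mathbb X$ can be joined in $M$ steps. A measure satisfying (3) always exists: take $\sum_{i\ge1}2^{-i}\lambda_i$, with $\lambda_i$ uniform on a smallest $2^{-i}/K$-net of $\mathbb X$.

**Remark 2.2.** The law (4) can be sampled exactly by solving $N$-step problems. Draw $y$ from $\lambda$, accept it with probability $e^{-(V(y)-V^*)/\theta_j}$, and otherwise repeat. By (1) and (3), the expected number of trials is at most $e^2\theta_j^{-d}$, a power of $\ln j$. Only $z_{j-1}$ is stored, and no value function is computed in advance.

## III. Analysis

### A. Free energy of an iteration

We begin with two lemmas that are also used in Section IV. Let $(\Omega,\Lambda)$ be a standard probability space. Let $U:\Omega\to[0,\infty]$ be bounded on the set where it is finite, and let this set have positive measure. At temperature $\theta$, let $\pi$ be the probability measure proportional to $e^{-U/\theta}\Lambda$. The free energy of a law $\mu$ is
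$$
F_\theta(\mu)=\mathbb E_\mu U+\theta\,\mathrm{KL}(\mu\|\Lambda)=\theta\,\mathrm{KL}(\mu\|\pi)+\text{const}.
$$

An *update* $P_i$ keeps a given measurable function of the current point fixed, and resamples the point from $\pi$ conditioned on the value of that function. The level sets of the function are the *fibers* of $P_i$. Iteration $j$ applies $P_1,\dots,P_Q$ in this order at temperature $\theta_j$. We write
$$
\mu^0=\mu_{j-1},\quad \mu^i=\mu^{i-1}P_i,\quad \mu_j=\mu^Q,\quad \delta_i=\|\mu^i-\mu^{i-1}\|_1,\quad F_j=F_{\theta_j}(\mu_j).
$$

**Lemma 3.1.** If $F_{j-1}<\infty$ and $\theta_j\le\theta_{j-1}$, then $F_j\le F_{j-1}$ and
$$
\sum_{i=1}^Q\delta_i\le\sqrt{2Q(F_{j-1}-F_j)/\theta_j}. \tag{6}
$$
Moreover, for $1\le i\le b\le Q$,
$$
\|\mu^bP_i-\mu^b\|_1\le2\sum_{t=i}^b\delta_t. \tag{7}
$$

*Proof.* Lowering the temperature does not increase the free energy, since relative entropy is nonnegative. The chain rule gives
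$$
\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\mu P_i)+\mathrm{KL}(\mu P_i\|\pi).
$$
So update $i$ lowers the free energy by at least $\theta_j\delta_i^2/2$, and (6) follows from the Cauchy–Schwarz inequality. Since $\mu^iP_i=\mu^i$ and $P_i$ is nonexpansive, the left side of (7) is at most $2\|\mu^b-\mu^i\|_1$. ∎

The next lemma concerns a law that the updates hardly change. Such a law gives little mass to points that can be improved substantially along a path with a low barrier.

**Lemma 3.2.** Let $F_\theta(\mu)<\infty$ and $\|\mu P_i-\mu\|_1\le\delta$ for all $i$ in a set $I$. Let $\mathcal A\subset\{U<\infty\}$. Let $\Psi_0=\mathrm{id},\Psi_1,\dots,\Psi_L$ be maps from $\mathcal A$ to $\Omega$, possibly depending on an independent random variable. Suppose that:

- (a) for fixed indices $i_s\in I$, the points $\Psi_{s-1}y$ and $\Psi_sy$ lie in one fiber of $P_{i_s}$;
- (b) $U(\Psi_sy)\le U(y)+\Delta$ for all $s$, and $U(\Psi_Ly)\le U(y)-\gamma$;
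- (c) $\int_{\mathcal A}\mathbb E\varphi(\Psi_sy)\,\Lambda(dy)\le\Gamma\int\varphi\,d\Lambda$ for all $s$ and all measurable $\varphi\ge0$.

Then
$$
\mu(\mathcal A)\le\Gamma\big(e^{-\gamma/\theta}+2Le^{\Delta/\theta}\delta\big).
$$

*Proof.* Let $p$ and $p_i$ be the densities of $\mu$ and $\mu P_i$ with respect to $\Lambda$. On $\{U<\infty\}$ put $g=pe^{U/\theta}$ and $g_i=p_ie^{U/\theta}$. The function $g_i$ is the conditional expectation of $g$ under $\pi$ given the fiber, so we may take it constant on fibers. By (a),
$$
g(y)\le g(\Psi_Ly)+\sum_{s=1}^L\big[|g-g_{i_s}|(\Psi_{s-1}y)+|g-g_{i_s}|(\Psi_sy)\big].
$$
Multiplying by $e^{-U(y)/\theta}$ and using (b) gives
$$
p(y)\le e^{-\gamma/\theta}p(\Psi_Ly)+e^{\Delta/\theta}\sum_{s=1}^L\big[|p-p_{i_s}|(\Psi_{s-1}y)+|p-p_{i_s}|(\Psi_sy)\big].
$$
Take expectations, integrate over $\mathcal A$ and apply (c). ∎

### B. Average performance analysis

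Put $y_0(i)=x_0(iH)$. We truncate the learning process by freezing $y(0)=x^0$ and $y(Q+1)=y_0(Q+1)$. Let
$$
\Omega=\mathbb X^Q,\qquad \Lambda=\lambda^{\otimes Q},\qquad U(y)=\sum_{i=1}^{Q+1}h_i(y(i-1),y(i)),\qquad U^*=\min U.
$$
The draw (4) is the update $P_i$ that keeps all coordinates except $y(i)$. Let $E_j$ be the expectation of $U$ after $j$ truncated iterations.

**Lemma 3.3.** Let Assumptions 2.1 and 2.2 hold, and let the temperatures be any positive numbers. For $j\ge1$ and $T=(Q+1)H$,
$$
|\mathbb EJ_T(z_j)-E_j|\le jH,\qquad E_0\le J_T(z_0),\qquad U^*\le J_T^*+M.
$$
Moreover, $(J_T(z_j)-\mathbb EJ_T(z_j))/T\to0$ almost surely as $T\to\infty$.

*Proof.* The draw of $y_j(i)$ depends only on $y_j(i-1)$ and $y_{j-1}(i+1)$. So the truncated and the original process can be coupled to agree for $i\le Q+1-j$. With Theorem 2.1 this gives the first inequality. The second follows from the definition of $h_i$, and the third from (1).

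For fixed $j$, the vectors
$$
Y_i=(y_1(i+j-1),\,y_2(i+j-2),\,\dots,\,y_j(i))
$$
form a Markov chain in $i$. By (1), the density (4) at temperature $\theta$ is at least $e^{-2M/\theta}$. Every transition kernel of the chain therefore dominates the same positive multiple of $\lambda^{\otimes j}$.

The segment costs are bounded functions of $(Y_{i-1},Y_i)$, so their covariances decay geometrically. Hence $J_T(z_j)$ has variance $O(T)$. Chebyshev's inequality and the Borel–Cantelli lemma give the last claim along square values of $T$. It extends to all $T$ because the stage costs are bounded. ∎

Define
$$
\varepsilon(\theta)=\theta\big(2+d\ln(1/\theta)\big).
$$
This function is increasing on $(0,1/e]$ and tends to zero with $\theta$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and use the temperatures (5). Almost surely, for all $0\le j<j'$,
$$
\limsup_{T\to\infty}\frac{J_T(z_{j'})-J_T(z_j)}{T}\le\frac{4\varepsilon(\theta_j)}{N}\le\frac{4\varepsilon(\bar\theta)}N.
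$$

*Proof.* By (1) and (3), $V\le V^*+2\theta$ on a set of $\lambda$-measure at least $\theta^d$. So at temperature $\theta$,
$$
V(y)+\theta\ln q(y)=-\theta\ln\int e^{-V/\theta}d\lambda\le V^*+\varepsilon(\theta). \tag{8}
$$
In particular, $q\le e^{\varepsilon(\theta)/\theta}$. Given iteration $j-1$, the density of iteration $j$ is a product of $Q$ such factors. The resulting bound also holds for the mixture $\mu_j$, so
$$
E_j\le F_j\le E_j+Q\varepsilon(\theta_j),\qquad j\ge1. \tag{9}
$$
Lemma 3.1 now gives
$$
E_{j'}\le F_{j'}\le F_j\le E_j+Q\varepsilon(\theta_j),\qquad 1\le j\le j'. \tag{10}
$$

Since $\int q\ln q\,d\lambda\ge0$, (8) also shows that one update raises the expectation of $U$ by at most $\varepsilon(\theta)$. Thus $E_1\le E_0+Q\varepsilon(\theta_1)$, and so $E_{j'}\le E_0+2Q\varepsilon(\theta_0)$. Divide these bounds by $T=(Q+1)H$, let $Q\to\infty$ and apply Lemma 3.3. ∎

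### C. Convergence to the optimal average cost

We now show that the free energy must keep decreasing until the cost is nearly optimal.

**Lemma 3.4.** Let Assumptions 2.1 and 2.2 hold. Let $j\ge2$, $\theta=\theta_j$ and $\varepsilon=\varepsilon(\theta)\le M$, and put $W=\lceil M/\varepsilon\rceil$. Then
$$
E_j-U^*\le6Q\varepsilon+8MW^2e^{6M/\theta}\sqrt{2Q(F_{j-1}-F_j)/\theta}+2MW.
$$

*Proof.* Let $y^*$ minimize $U$. Fix a block of indices $a+1,\dots,a+W$ in $\{1,\dots,Q\}$. For $1\le s\le W$ define
$$
X_s(y)=\sum_{i=a+1}^{a+s}\big[h_i(y(i-1),y(i))-h_i(y^*(i-1),y^*(i))\big].
$$
Replace the coordinates $a+1,\dots,a+s$ of $y$ by those of $y^*$. By (1), applied at the two ends, the result has cost at most $U(y)-X_s(y)+2M$. Exchanging the roles of $y$ and $y^*$ gives a point with cost at most $U^*+X_s(y)+2M$. Hence $X_s\ge-2M$.

Draw $\hat y(i)$ independently from $\lambda$ conditioned on $K\|\hat y(i)-y^*(i)\|\le\theta$. Let $\Psi_s$ replace the coordinates $a+1,\dots,a+s$ by those of $\hat y$. By (1),
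$$
U(\Psi_sy)\le U(y)-X_s(y)+2M+2W\theta .
$$
We apply Lemma 3.2 to $\mu=\mu^{a+W}$ and $\mathcal A=\{X_W\ge5M\}$. By (3) and (7) we may take
$$
L=W,\quad \Delta=4M+2W\theta,\quad \gamma=3M-2W\theta,\quad \Gamma=\theta^{-dW},\quad \delta=2\sum_{i=a+1}^{a+W}\delta_i .
$$
Since $\Gamma e^{2W}=e^{W\varepsilon/\theta}\le e^{2M/\theta}$, we obtain
$$
\mu^{a+W}(\mathcal A)\le e^{-M/\theta}+4We^{6M/\theta}\sum_{i=a+1}^{a+W}\delta_i .
$$

The later updates of iteration $j$ do not change $X_W$, so the same bound holds for $\mu_j(\mathcal A)$. We also have $X_W\le2MW$, $M\le W\varepsilon$ and $2Me^{-M/\theta}\le2\theta\le\varepsilon$. Therefore
$$
\mathbb E_{\mu_j}X_W\le5M+2MW\mu_j(\mathcal A)\le6W\varepsilon+8MW^2e^{6M/\theta}\sum_{i=a+1}^{a+W}\delta_i .
$$
Sum over consecutive disjoint blocks and use (6). At most $W$ terms of $U-U^*$ are left over, and each is at most $2M$. ∎

The main result is the following.

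**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, let $N\ge2M$ be even, and use the temperatures (5). There is $j_0$, depending only on $M$, $d$ and $\bar\theta$, such that for every feasible $z_0$, almost surely,
$$
G_j\le\frac{16\,\varepsilon(\theta_j)}{N}=O\Big(\frac{Md\,\ln\ln j}{N\ln j}\Big)\qquad\text{for all }j\ge j_0 .
$$

*Proof.* Changing one coordinate changes $U$ by at most $2M$. By (9),
$$
U^*\le F_j\le F_1\le U^*+Q(2M+d+1).
$$
So for $j\ge2$ there is $i\in(j/2,j]$, possibly depending on $Q$, with
$$
F_{i-1}-F_i\le 2Q(2M+d+1)/j .
$$

For large $j$ we have $\theta_i=16M/\ln(i+1)$ and $\varepsilon(\theta_i)\le M$. In Lemma 3.4, applied to iteration $i$, we then have $e^{6M/\theta_i}\le(j+1)^{3/8}$ and $W\le M/\theta_i\le M/\theta_j$. Together with (10), this gives
$$
E_j-U^*\le Q\Big[7\varepsilon(\theta_i)+O\big(j^{-1/8}\ln^{5/2}j\big)\Big]+2M^2/\theta_j ,
$$
with a constant depending only on $M$ and $d$.

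The ratio $\varepsilon(\theta_i)/\varepsilon(\theta_j)$ tends to $1$ uniformly for $i\in(j/2,j]$. So the bracket is at most $8\varepsilon(\theta_j)$ for $j\ge j_0$. Divide by $T=(Q+1)H$, let $Q\to\infty$ and apply Lemma 3.3. ∎

**Corollary 3.1.** In Theorem 3.2, let the system and the cost be time-invariant. Then $S^*=\lim_T J_T^*/T$ exists, and no feasible trajectory has a smaller asymptotic average cost. Almost surely, the upper and lower asymptotic average costs of $z_j$ both converge to $S^*$ as $j\to\infty$.

*Proof.* Returning to $x^0$ during the last $M$ of $T$ steps gives $J^*_{T+T'}\le J_T^*+J_{T'}^*+M$ for $T,T'\ge M$. The limit exists by subadditivity, and it is a lower bound by the definition of $J_T^*$. Both averages of $z_j$ lie in $[S^*,S^*+G_j]$. ∎

**Remark 3.1.** Repetition multiplies the effective horizon by a factor of order $\ln j/\ln\ln j$. A better regime of any length can be inserted one waypoint at a time. The only extra cost along the way is that of entering and leaving the regime, and controllability bounds it independently of the length.

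## IV. Extension To Cases With The Shortest Horizon

Assumption 2.2 asks the horizon to be long enough to cross the whole state set. For linear systems this is unnecessary. Consider $x(k+1)=Ax(k)+Bu(k)$, and let $\nu$ be the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$.

**Assumption 4.1.** $(A,B)$ is controllable and $\mathbb X\times\mathbb U$ is compact and convex. The costs $l_k$ take values in $[0,1]$ and are $K$-Lipschitz. There are $\rho>0$ and a known trajectory $z^S$ from $x^0$ such that the ball of radius $\rho$ around each $z^S(k)$ lies in $\mathbb X\times\mathbb U$.

There is a deadbeat gain $\Phi$ with $(A+B\Phi)^\nu=0$ [20]. We describe a trajectory by $v(k)=u(k)-\Phi x(k)$. Then
$$
z[v](k)=z[0](k)+\sum_{i=0}^{\min\{\nu,k\}}D_iv(k-i), \tag{11}
$$
where $[D_0,\dots,D_\nu]$ has full row rank, because state feedback preserves $\nu$. Let $v^S$ describe $z^S$. The initial trajectory is $v_0=v^S+\zeta$. Here the $\zeta(k)$ are independent and uniform on a fixed cube that is small enough to preserve feasibility.

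The controller now uses no waypoints. At every time it draws an input sequence from the feasible set of Problem 1 and applies the first input. The density is proportional to $e^{-(\text{cost of the sequence})/\theta_j}$ with respect to Lebesgue measure on the affine space defined by the terminal constraint.

As in [8], the shifted previous plan is always feasible, so all iterations satisfy the constraints. This plan is kept if the feasible set has measure zero. That event has probability zero, since the law of the trajectory on any finite interval stays absolutely continuous.

**Theorem 4.1.** Let Assumption 4.1 hold and let $N\ge\nu+1$. Let $\theta_0=1/e$ and $\theta_j=\min\{1/e,c_1/\ln(j+1)\}$, where $c_1$ is sufficiently large in terms of the system, the constraints, $\Phi$, $\rho$, $K$, $N$ and the cube. Then
$$
\limsup_{T\to\infty}\frac1{jT}\sum_{i=1}^{j}\mathbb E\big[J_T(z_i)-J_T^*\big]=O\Big(\frac{\ln\ln j}{\ln j}\Big).
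$$

*Proof.* The letter $C$ denotes constants that depend only on the data just listed, and not on $T$ or the temperatures.

*Step 1: truncation.* Let $\Lambda$ make $v(0),\dots,v(T-1)$ independent and uniform on a cube containing all admissible values. Let $U(v)=J_T(z[v])$ if the constraints hold for all $k<T$, and $U(v)=\infty$ otherwise. Let $v^*$ minimize $U$, so that $U^*=U(v^*)\le J_T^*$.

Join the closed-loop past, the current plan and the rest of the previous trajectory into one sequence. The draw at time $k\le T-N$ is then an update $P_k$ in the sense of Section III-A. Since $(A+B\Phi)^{N-1}=0$, two sequences that differ only in $v(k)$ lie in one fiber of $P_k$.

The truncated process can be coupled to agree with iteration $j$ before time $T-jN$. We have $F_0\le CT$, so Lemma 3.1 gives
$$
\sum_{j\ge1}(F_{j-1}-F_j)\le CT,\qquad \mathrm{KL}(\mu_j\|\Lambda)\le CT/\theta_j. \tag{12}
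$$
Fix $j\ge1$ and write $\theta=\theta_j$.

*Step 2: the trajectory is rarely very close to the boundary.* Let $\sigma(k)$ be the distance from $z[v](k)$ to the boundary of $\mathbb X\times\mathbb U$. Fix a constant $C_0$, chosen in Step 3, and let $0<\eta<1$.

For $k\ge\nu$ the vector (11) has a bounded density under $\Lambda$. By convexity of the constraint set, the event that it is admissible with $\sigma(k)<2C_0\eta$ has probability at most $C\eta$. These events are independent when $k$ runs through one residue class modulo $\nu+1$. In each class, apply the Donsker–Varadhan inequality to $\ln(1/\eta)$ times the number of such events. With (12), this gives
$$
\sum_{k=\nu}^{T-1}\mu_j\{\sigma(k)<2C_0\eta\}\le\frac{CT}{\theta\ln(1/\eta)}. \tag{13}
$$

*Step 3: blending two trajectories.* Let $U(v)<\infty$ and $s\le t$. Let $b$ equal $v^*$ on $(s,t]$ and $v$ elsewhere. For weights $\beta_k\in[0,1]$ put
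$$
w(k)=(1-\beta_k)b(k)+\beta_kv^S(k).
$$
If $s<t$, we require $\beta=1$ within distance $\nu$ of $s$ and of $t$. Then $z[w](k)=z^S(k)$ whenever the window $[k-\nu,k]$ meets both $(s,t]$ and its complement.

On every other window, $b$ agrees with one sequence $\bar v\in\{v,v^*\}$. By (11), for a suitable constant $C_0$,
$$
z[w](k)=(1-\beta_k)z[\bar v](k)+\beta_kz^S(k)+r_k,\qquad \|r_k\|\le C_0\max_{0\le i\le\min\{\nu,k\}}|\beta_{k-i}-\beta_k| .
$$
Choose $c\in(0,1]$ with $C_0(e^{2c\nu}-1)\le\rho$. By convexity, $z[w](k)$ is admissible in each of the following cases:

- (i) on the window, $\beta$ is positive and consecutive values of $\ln\beta$ differ by at most $2c$;
- (ii) on the window, $b=v$ and $\beta\le\eta\le1/2$, and $\sigma(k)\ge2C_0\eta$.

Define
$$
X_{s,t}=\sum_{s<k\le t}\big[l_k(z[v](k))-l_k(z[v^*](k))\big].
$$
If $w$ is feasible and $\sum_k\beta_k\le C$, Lipschitz continuity gives
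$$
U(w)\le U(v)-X_{s,t}+C. \tag{14}
$$
The weights
$$
\phi_k^{s,t}=\min\big\{1,\ e^{-c(\operatorname{dist}(k,\{s,t\})-\nu-1)}\big\}
$$
have a bounded sum and satisfy (i) everywhere. Using them with $v$ and $v^*$ exchanged, optimality of $v^*$ gives
$$
X_{s,t}\ge-C. \tag{15}
$$

*Step 4: a path for Lemma 3.2.* Put
$$
W=\Big\lceil\frac1{\theta\ln(1/\theta)}\Big\rceil,\qquad \eta=e^{-\theta^{-2}},\qquad \eta'=e^{-\theta^{-4}},\qquad \ell=\lceil\theta^{-2}/c\rceil+2\nu+1 .
$$
Let $\mathcal R=[s-\ell,s+W+\ell]$ and $\mathcal R^+=[s-\ell,s+W+\ell+\nu]$. Consider any $s$ with $\mathcal R^+\subset[\nu,T-N]$. Call $v$ *interior* if $\sigma(k)\ge2C_0\eta'$ on $\mathcal R^+$, and $\sigma(k)\ge2C_0\eta$ at the $2\nu$ times whose window meets both $\mathcal R$ and its complement.

Let $\beta^t=\max\{\phi^{s,t},\eta\}$ on $\mathcal R$, and $\beta^t=0$ elsewhere. First keep $t=s$ and pass through the weights $\tau\beta^s$, where $\tau=0,\eta',\eta'e^c,\eta'e^{2c},\dots,1$ and the last ratio is at most $e^c$. Then pass through $t=s+1,\dots,s+W$ with the weights $\beta^t$. Carry out each transition one coordinate of $\mathcal R$ at a time, in a fixed order. When $t$ increases, $b$ changes only at a coordinate of weight $1$. So every intermediate sequence has the form of Step 3.

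For interior $v$, all these sequences are feasible. A window inside $\mathcal R$ is covered by (ii) with $\eta'$ during the first transition, and by (i) afterwards. A window crossing an end of $\mathcal R$ has all weights at most $\eta$, so it is covered by (ii). The other windows are unchanged. The sum of the weights is at most $C+\eta|\mathcal R|\le C$.

For each sequence $w$ on this path, define $\Psi v=\theta v+(1-\theta)w$, which is feasible by convexity. Its cost differs from $U(w)$ by at most $C\theta(W+C)\le C$. So (14) holds for $\Psi v$, and by (15) we can take $\Delta=C$.

The map $\Psi$ is affine and diagonal. Its factor at time $k$ is at least $\theta$, and it is at least $1-\beta_k$ outside $(s,s+W]$. Only a bounded number of weights exceed $1/2$. Hence we can take
$$
\Gamma=C\theta^{-m(W+C)}\le e^{C/\theta}.
$$
The number $L$ of maps is polynomial in $1/\theta$.

Let $\mathcal A$ be the set of feasible interior $v$ with $X_{s,s+W}>C_2$. Choose the constant $C_2$ so large that (14) gives $\Gamma e^{-\gamma/\theta}\le e^{-1/\theta}$. Apply Lemma 3.2 and (7) to the law just after the update at time $\max\mathcal R^+$. Later updates do not affect membership in $\mathcal A$, so
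$$
\mu_j\{X_{s,s+W}>C_2\}\le\mu_j\{v\text{ is not interior}\}+e^{-1/\theta}+e^{C/\theta}\sum_{k\in\mathcal R^+}\delta_k. \tag{16}
$$

*Step 5: summation.* Sum (16) over $s$. By (13) and $|\mathcal R^+|\le C\theta^{-2}$, the first terms on the right add up to at most $CT\theta$.

The sum of the $X_{s,s+W}$ equals $W(U-U^*)$ up to an error bounded independently of $T$. Each of them is at most $C_2+W\mathbf 1\{X_{s,s+W}>C_2\}$. With (6) we obtain
$$
\mathbb E_{\mu_j}U-U^*\le CT\theta_j\ln(1/\theta_j)+e^{C_3/\theta_j}\sqrt{T(F_{j-1}-F_j)}+O_j(1),
$$
where $C_3$ is a constant and $O_j(1)$ is bounded independently of $T$.

Take $c_1\ge4C_3$ and average over the first $j$ iterations. By (12) and the Cauchy–Schwarz inequality, the middle terms contribute $O(Tj^{-1/4})$. The first terms contribute $O(T\ln\ln j/\ln j)$. Divide by $T$ and let $T\to\infty$. ∎

**Remark 4.1.** It is observed in [8] that the controller can only copy the previous iteration when $N=1$. For a single-input system the same holds whenever $N\le\nu$, because the terminal constraint determines all inputs. So the horizon in Theorem 4.1 cannot be shortened in general. For such a system, one free decision variable per time step is already enough, even when the cost is nonconvex.

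## V. Examples

The two examples are analytical. In both, $x(k+1)=u(k)$, and Assumptions 2.1 and 2.2 hold with $M=K=1$.

### A. Exactly monotone learning

Call a controller *$N$-local* if its input at time $k$ of iteration $j$ is a measurable function of:

- the indices $j$ and $k$, and the costs $l_0,\dots,l_{k+N}$;
- the trajectory $z_{j-1}$ up to time $k+N$;
- random variables drawn afresh for iteration $j$.

The controller of [8], with a fixed rule for ties, is $N$-local. So is the controller of Section II.

Let $\mathbb X=\mathbb U=\{0,1\}$ and $z_0\equiv0$. Divide time into rounds of length $P=N+2$. For a sequence $\xi_r\in\{0,1\}$, define
$$
l_{rP+s}(x,u)=\begin{cases}u/4,&s=0,\\ |u-x|,&1\le s\le N,\\ \big(\xi_r(1-x)+u\big)/2,&s=N+1.\end{cases}
$$

**Theorem 5.1.** Suppose that an $N$-local controller satisfies (2) almost surely on each of these tasks. Then on one of them, almost surely,
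$$
G_j\ge G_0=\frac1{16(N+2)}\qquad\text{for all }j .
$$

*Proof.* Let the $\xi_r$ be independent with $\mathbb P(\xi_r=1)=1/4$. Round $r$ costs $\xi_r/2$ along $z_0$, and its optimal cost is $\xi_r/4$. So $G_0=1/(16P)$ almost surely.

In iteration $j$, let $a_r=u_j(rP)$, and let $b_r$ indicate that some input of round $r$ is nonzero. If $a_r=1$, the round costs at least $1/4$. If $a_r=0$ and $b_r=1$, it costs at least $1/2$ more than along $z_0$. Hence
$$
J_{QP}(z_j)-J_{QP}(z_0)\ge\sum_{r<Q}\Big(\frac{b_r}4-\frac{a_r\xi_r}2\Big). \tag{17}
$$

We show by induction on $j$ that $\sum_{r<Q}\mathbb Eb_r=o(Q)$. This is clear for $j=0$. Let $Z$ be the input sequence of iteration $j-1$ in the first $Q$ rounds. By the induction hypothesis and concavity of entropy, $Z$ has entropy $o(Q)$.

The input $a_r$ is a function of $Z$, of $\xi_0,\dots,\xi_{r-1}$, and of independent randomness. The mutual informations therefore satisfy
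$$
\sum_{r<Q}I(\xi_r;a_r)\le\sum_{r<Q}I(\xi_r;Z\mid\xi_0,\dots,\xi_{r-1})=I(\xi_0,\dots,\xi_{Q-1};Z)=o(Q).
$$
Pinsker's inequality gives $\sum_{r<Q}\mathbb E[a_r\xi_r]=\frac14\sum_{r<Q}\mathbb Ea_r+o(Q)$.

Since $a_r\le b_r$, the right side of (17) has expectation at least $\frac18\sum_{r<Q}\mathbb Eb_r-o(Q)$. By (2) and Fatou's lemma, the left side has expectation at most $o(Q)$. This completes the induction.

Fatou's lemma now gives $\liminf_Q\frac1Q\sum_{r<Q}b_r=0$ almost surely. The right side of (17) is at least $-\frac14\sum_{r<Q}b_r$, so $G_j\ge G_0$ almost surely. By Fubini's theorem, the claim holds for almost every sequence $\xi$. ∎

Thus the margin in Theorem 3.1 can be made arbitrarily small, but an $N$-local controller cannot remove it and remain optimal on all tasks.

### B. Speed of learning

Fix $j\ge8$ and $N=2H$. Put $\tau_*=1/(4\ln j)$ and $\kappa=\tau_*\ln(1/\tau_*)<1/2$. Let $\mathbb X=\mathbb U=[-2,-1]\cup[1,2]$ and $x_0\equiv-1$. Let $\lambda$ be uniform, so that (3) holds with $d=2$. Define $\psi(x)=\kappa$ for $x<0$ and $\psi(x)=x-1$ for $x>0$, and
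$$
l_k(x,u)=\tfrac12\mathbf 1\{H\text{ divides }k\}\,\psi(x)+\tfrac12\mathbf 1\{\lfloor k/H\rfloor\text{ is odd}\}\,\mathbf 1\{xu<0\}.
$$

**Theorem 5.2.** On this task, for every choice of positive temperatures $\theta_1,\dots,\theta_j$ in (4), almost surely
$$
G_j\ge\frac{\ln(4\ln j)}{16N\ln j}.
$$

*Proof.* We have $2h_i(x,y)=\psi(x)+\mathbf 1\{i\text{ even}\}\mathbf 1\{xy<0\}$. So the waypoints form independent pairs $(1,2),(3,4),\dots$, whose two members are updated alternately.

Put $\tau=2\theta$. The odds that an updated waypoint is positive are $\omega e^{1/\tau}$ if its partner is positive and $\omega e^{-1/\tau}$ otherwise, where
$$
\omega=e^{\kappa/\tau}\int_0^1e^{-t/\tau}dt .
$$
Let $p$ be the probability that the partner is positive. Let $p'$ be the probability that the updated waypoint is positive.

The quantity $(\int_0^1e^{-t/\tau}dt)^\tau$ is a power mean, so it is nonincreasing in $\tau$. At $\tau_*$ it is at most $\tau_*^{\tau_*}=e^{-\kappa}$. For $\tau\ge\tau_*$ we therefore have $\omega\le1$. With $\alpha=1/(1+e^{-1/\tau})$, this gives
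$$
p'\le p\alpha+(1-p)(1-\alpha)\le\max\{p,1/2\}.
$$
For $\tau<\tau_*$ we have $\omega e^{-1/\tau}\le e^{-1/(2\tau_*)}=j^{-2}$, so $p'\le p+j^{-2}$.

Each pair starts negative and receives $2j$ updates. So each waypoint of iteration $j$ is positive with probability at most $1/2+2/j\le3/4$. The expected cost per $H$ steps is then at least $\kappa/8$. On the other hand, moving to $x=1$ at once and staying there gives $J_T^*\le\kappa/2$. By Lemma 3.3, $G_j\ge\kappa/(4N)$ almost surely. ∎

The task depends on $j$, so Theorem 5.2 concerns the worst-case rate. It allows reheating and quenching, but it applies only to the sampling rule (4).

## VI. Conclusion

We have shown that a fixed horizon and one stored trajectory suffice to learn the globally optimal average cost of a repetitive task. The main requirement is that any two admissible states can be joined within half the horizon at a Lipschitz optimal cost. Convexity and dissipativity are not needed, and the constraints hold in every iteration. On time-varying tasks, exact monotonicity prevents this for every controller with the same memory and preview, while an arbitrarily small relaxation permits it. The worst-case rate of the annealed controller is of order $\ln\ln j/(N\ln j)$.

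For linear systems satisfying Assumption 4.1, the controllability index plus one is a sufficient horizon, in expectation and on average over the iterations. The average constraints of [8], and nonlinear systems that are only locally controllable within the horizon, are not covered by these results.
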